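# Online Conformal Selection over All Subsets from One Bit of Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conformal selection when the agent may choose any subset of $m$ options and receives one bit saying whether the subset succeeded. A subset succeeds if it contains a *witness*, such as an available driver or a working route, and witnesses may be correlated arbitrarily. Treating each subset as a bandit arm gives vanishing cost regret, but only after $2^m$ steps. We show that if witnesses have at most $w$ options, then $m^{C(\epsilon,w)}$ steps suffice for average regret $\epsilon$ against the best randomized choice of subsets, with validity on every window of every input sequence. The guarantee extends to contextual policy classes. The key idea is to explore only with cheap random sets, and to estimate the value of every subset from them by analytic continuation. Together with information-theoretic lower bounds, this locates the threshold for learning: for fixed $w$, the regret can vanish as $m\to\infty$ if and only if the horizon is superpolynomial in $m$. We also show that the exponent must grow with $w$, and that for single-option witnesses the best cost ratio at polynomial horizons is $\Theta(\log m)$.

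## 1 Introduction

A platform notifies drivers in the hope that one accepts. A router probes edges in the hope that they contain a working path. In both cases an agent pays for a subset of $m$ options and wants it to succeed at a target rate $\phi$. Gollapudi, Kollias, Munagala and Sinop [10] call this problem *conformal selection*. They study it with bandit feedback, where the agent sees whether its subset succeeded but not why.

They ask for two guarantees. *Adversarial validity* requires the empirical success rate to track $\phi$ on every input sequence. *Stochastic efficiency* requires that, on i.i.d. inputs, the cost approach that of the best valid policy that knows the distribution. Given a menu of $n$ selection rules, they obtain both, with cumulative regret $\widetilde O(\sqrt{nT})$.

This work removes the menu. There are $2^m$ subsets, so the finite-arm bound says nothing until $T$ is exponential in $m$. The outcomes of different options can have arbitrary correlations, so learning each option separately does not help either. We ask how long it takes to compete with the *best subset* from one success bit per step.

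**Success notion.** At each step a hidden family of witnesses is realized, and a subset succeeds if it contains one of them. Our one structural assumption is that each witness has at most $w$ options. For drivers, candidates and sensors, $w=1$. For routing, $w$ is a hop limit. We place no restriction on the number of witnesses, their overlaps, or their joint distribution.

**Algorithmic Idea.** Let $R$ contain each option independently with probability $\epsilon$. Adding $R$ to a set $S$ costs an $\epsilon$ fraction of the total cost and cannot hurt success, so it suffices to evaluate the sets $S\cup R$.

Now raise the inclusion probability of the options in $S$ from $\epsilon$ to $1$. The success probability is a polynomial in this parameter, and its low-order derivatives at $\epsilon$ can be estimated by playing $R$ alone. We show that short witnesses keep this polynomial bounded on a complex sector whose shape does not depend on $m$. A constant number of derivatives at $\epsilon$ therefore determines its value at $1$ approximately, for all $S$ at once.

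### 1.1 Our Contributions

We scale costs so that choosing everything costs $1$, and write $C^*$ for the optimal cost per step. Table 1 summarizes the results.

**Competing with all subsets.** Our main result, Theorem 1 in Section 2, gives average regret $\epsilon$ at horizon $m^{(1/\epsilon)^{O(w)}}$. On every window of every sequence, the number of successes is within $O(1/\epsilon)$ of its target. The theorem also covers $N$ contextual policies at the price of a factor $\ln N$ in the horizon. Contexts were left open in [10].

**The threshold for learning.** Section 3 shows that the exponent must grow with both $1/\epsilon$ and $w$. Hence, for fixed $w$, vanishing regret is possible exactly when $\log T/\log m\to\infty$. The lower bounds allow unlimited computation, and persist if the agent is told which option succeeded.

**Additional results.** For $w=1$, Appendix A gives a linear-time algorithm whose cost is within a logarithmic factor of $C^*$. Our lower bounds show that this factor is optimal up to a constant at polynomial horizons, and that its leading constant is optimal at subcubic horizons. We also obtain a query-efficient approximation scheme for maximum coverage with a linear budget (Section 2.5).

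*Table 1: Selection among all subsets of $m$ options, for fixed $\phi$. All upper bounds come with adversarial validity.*

| Witness size | Source | Cost per step | Horizon |
|---|---|---|---|
| any | [10], one arm per subset | $C^*+\epsilon$ | $\widetilde O(2^m/\epsilon^2)$ suffices |
| $w$ | Theorem 1 | $C^*+\epsilon$ | $m^{(1/\epsilon)^{O(w)}}$ suffices |
| $1$ | Theorem 1 | $C^*+\epsilon$ | $m^{\widetilde O(1/\epsilon)}$ suffices |
| $1$ | Corollary 2 | $C^*+\epsilon$ | $m^{\Omega(\log(1/\epsilon))}$ needed |
| $w$ | Theorem 3 | below $C^*+\phi/16$ | $\Omega((m/4w)^{w/6})$ needed |
| $1$ | Theorem 4 | $C^*(\ln(1/C^*)+O(1))+\epsilon$ | $\widetilde O(m^2/\epsilon^2)$ suffices |
| $1$ | Corollary 3 | $o(\log m)\cdot C^*$ | $m^{\omega(1)}$ needed |

### 1.2 Related Work

Pathwise validity comes from Adaptive Conformal Inference (ACI) [9]. Efficiency has been studied for intervals with full information [17], and for score thresholds with semi-bandit feedback [8, 19]. The closest work is [10], which applies ACI to a dual variable and stabilizes it with boundary actions. We use that controller unchanged. Our contribution is the primal learner and the lower bounds.

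For $w=1$, the feedback is that of best-of-$K$ bandits [16]. Simchowitz et al. show that correlations can force an exhaustive search for the exact optimum, and Cesa-Bianchi and Papini [3] use a related parity construction for regret. In those instances the optimum is better only by an exponentially small amount, which leaves approximate optimality open. Pasteris et al. [15] obtain $\sqrt T$ regret against a $(1-1/e)$ fraction of the optimal reward, or with a logarithmic factor on cost, and give a computational hardness result. Appendix A adapts their approach, using the Poisson rounding of [5]. Theorem 1 has no approximation factor and allows $w>1$. For low-degree polynomial rewards, see [11]. Our success probabilities can have degree $m$.

Several of our tools have precedents. Truncating a Taylor series after a conformal change of variables is Barvinok's interpolation method [1], and complex analysis is used for similar extrapolation in population recovery [4, 14]. Our sector bound is a relative of the Fourier growth bounds for small-width DNFs [13, 18]. Our hard instances are planted constraint satisfaction problems with limited independence, as in the statistical query lower bounds of [6].

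## 2 Online Conformal Selection over All Subsets

### 2.1 The Witness Model

There are $m\ge2$ options. A *rule* is a monotone function $h:2^{[m]}\to\{0,1\}$, and its *witnesses* are the minimal sets on which it equals $1$. Let $\mathcal H_w$ be the class of rules whose witnesses all have size at most $w$. This class contains the constants and is closed under fixing an option to be present or absent.

At step $t$, the environment fixes:

- a context $\xi_t$;
- a rule $h_t\in\mathcal H_w$ with $h_t(\emptyset)=0$ and $h_t([m])=1$;
- costs $c_{t,i}\ge0$ with $\sum_i c_{t,i}=1$.

The agent sees $\xi_t$ and chooses $S_t\subseteq[m]$. It then observes only $Y_t=h_t(S_t)$ and the total cost $c_t(S_t)=\sum_{i\in S_t}c_{t,i}$. The two conditions on $h_t$ are the boundary-action assumption of [10]. We fix $\phi\in(0,1)$ and put $\Lambda=1/(1-\phi)$.

**Conformal Validity.** The *validity error* of an algorithm is the largest value of $|\frac1T\sum_tY_t-\phi|$ over all inputs and all of its random choices.

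**Efficiency.** Let $\Pi$ be a class of $N\ge2$ policies mapping contexts to subsets, including the constant policy $[m]$. When the triples $(\xi_t,h_t,c_t)$ are i.i.d., the benchmark is

$$
C^*=\min_{\mu\in\Delta(\Pi)}\ \mathbf E_{\pi\sim\mu}\mathbf E\big[c(\pi(\xi))\big]\quad\text{s.t.}\quad \mathbf E_{\pi\sim\mu}\mathbf E\big[h(\pi(\xi))\big]\ge\phi .
$$

The *average regret* is $\frac1T\mathbf E\sum_tc_t(S_t)-C^*$. Unless we say otherwise, $\Pi$ consists of all $2^m$ constant policies.

### 2.2 The Extrapolating Primal-Dual ACI Algorithm

Fix $\epsilon\in(0,1/2]$. Throughout, $R$ contains each option independently with probability $\epsilon$. We first choose a function $\tau$, a radius $\rho$ and a degree $D$.

- If $w\ge2$, let $\kappa=\epsilon^{12w}$, $\rho=1-\kappa$, $\tau(u)=\epsilon(1-u)^{-1/(12w)}$ and $D=\lceil\frac2\kappa\ln\frac4{\kappa\epsilon}\rceil$.
- If $w=1$, let $\rho=1-\epsilon$, $\tau(u)=1-\frac{\rho-u}{1-\rho u}$ and $D=\lceil\frac1\epsilon\ln\frac2{\epsilon^2}\rceil$.

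In both cases $D\le\epsilon^{-17w}$. Moreover $\tau$ has non-negative Taylor coefficients, $\tau(0)=\epsilon$ and $\tau(\rho)=1$. Therefore

$$
g(z)=\frac{\tau(\rho z)-\epsilon}{1-\epsilon}
$$

is the generating function of a random positive integer. Let $\theta_j$ be the probability that $j$ independent copies of this integer sum to at most $D$. Define

$$
K(S,R)=\sum_{J\subseteq S}\theta_{|J|}\prod_{i\in J}\Big(\frac{\mathbf 1\{i\in R\}}{\epsilon}-1\Big).\tag{1}
$$

If every $\theta_j$ were $1$, this would be the exact importance weight $\mathbf 1\{S\subseteq R\}\epsilon^{-|S|}$, which is exponentially large. Since $\theta_j=0$ for $j>D$, we have instead

$$
|K(S,R)|\le M:=(1+m/\epsilon)^D .
$$

Set $\lambda_1=0$, $\eta=\epsilon$, $B=\Lambda M/\epsilon$ and $\beta=B^{-1}\sqrt{2\ln N/T}$. Let $p_1$ be uniform on $\Pi$. At each step $t$ do:

1. **Boundary Rule.** If $\lambda_t\ge\Lambda$, play $[m]$. If $\lambda_t\le0$, play $\emptyset$. In both cases keep $p_{t+1}=p_t$ and go to Step 4.
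2. **Primal Selection.** Draw a fresh copy $R_t$ of $R$ and a policy $\pi_t\sim p_t$. With probability $\epsilon$, *explore* by playing $R_t$. Otherwise play $\pi_t(\xi_t)\cup R_t$.
3. **Primal Update.** Set $p_{t+1}(\pi)\propto p_t(\pi)e^{-\beta\widehat\ell_t(\pi)}$, where
$$
\widehat\ell_t(\pi)=\frac{\mathbf 1\{\text{explore}\}}{\epsilon}\,\big(c_t(S_t)-\lambda_tY_t\big)\,K(\pi(\xi_t),R_t).
$$
4. **Dual Update (ACI).** Set $\lambda_{t+1}=\lambda_t+\eta(\phi-Y_t)$.

We call a step *interior* if $0<\lambda_t<\Lambda$, and write $\mathcal I$ for the set of interior steps.

### 2.3 Adversarial Conformal Validity

The next lemma isolates what we need from [9, 10]. It uses only Steps 1 and 4.

**Lemma 1.** *Let $\eta\in(0,1]$. For every input sequence and every choice of sets on the interior steps, each window $W$ of consecutive steps satisfies*

$$
\Big|\sum_{t\in W}(Y_t-\phi)\Big|\le\frac\Lambda\eta+2.
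$$

*Moreover,*

$$
\sum_{t=1}^Tc_t(S_t)\le\sum_{t\in\mathcal I}\big[c_t(S_t)+\lambda_t(\phi-Y_t)\big]+\frac{\eta T}2.\tag{2}
$$

*Proof.* The boundary rule keeps $\lambda_t$ in $[-\eta,\Lambda+\eta]$. Summing the dual update over $W$ gives the first claim.

For the second, sum the inequality $\lambda_{t+1}^2\le\lambda_t^2+2\eta\lambda_t(\phi-Y_t)+\eta^2$ to get $\sum_t\lambda_t(\phi-Y_t)\ge-\eta T/2$. This proves (2) with the sum taken over all steps. The bracket equals $1-\lambda_t(1-\phi)\le0$ when $\lambda_t\ge\Lambda$, and equals $\lambda_t\phi\le0$ when $\lambda_t\le0$. So these steps can be dropped. ∎

### 2.4 Stochastic Efficiency

**Theorem 1.** *On every input sequence, the number of successes in every window $W$ is within $\Lambda/\epsilon+2$ of $\phi|W|$. On every i.i.d. input, the average regret is at most $9\Lambda\epsilon$, provided that*

$$
T\ge T_0:=2\epsilon^{-4}(1+m/\epsilon)^{2D}\ln N .
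$$

*Here $T_0\le m^{(1/\epsilon)^{O(w)}}\ln N$. For $w=1$, we have $T_0\le m^{O(\epsilon^{-1}\log^2(1/\epsilon))}\ln N$.*

For the class of all subsets, $\ln N\le m$. The horizon is therefore polynomial in $m$ for each fixed $\epsilon$ and $w$.

#### 2.4.1 Proof of Theorem 1

Let $F_h:\mathbb C^m\to\mathbb C$ be the multilinear polynomial that agrees with $h$ on $\{0,1\}^m$. We first bound it near the real cube. The bound depends on neither $m$ nor the number of witnesses.

**Lemma 2 (Sector bound).** *Let $h\in\mathcal H_w$ and $p\in[0,1]^m$. If $|z_i-1|\le\frac1{4w}$ for all $i$, then $|F_h(p_1z_1,\dots,p_mz_m)|\le2$.*

*Proof.* Put $\delta=1/(4w)$. We first treat $p=(1,\dots,1)$, by induction on the number of options. Constant rules satisfy the bound.

Otherwise, relabel the options so that $\{1,\dots,l\}$ is a witness, with $1\le l\le w$. Let $h_j$ be the rule obtained by fixing options $1,\dots,j-1$ to be present and option $j$ to be absent. Then

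$$
F_h(z)=z_1\cdots z_l+\sum_{j=1}^lz_1\cdots z_{j-1}(1-z_j)\,F_{h_j}(z),
$$

since both sides are multilinear and they agree on $\{0,1\}^m$. Each $h_j$ is a rule in $\mathcal H_w$ on fewer options. By induction,

$$
|F_h(z)|\le(1+\delta)^w(1+2w\delta)\le\tfrac32e^{1/4}<2.
$$

For general $p$, let $X_i$ be independent Bernoulli variables with means $p_i$. By multilinearity,

$$
F_h(p_1z_1,\dots,p_mz_m)=\mathbf E\,F_h(X_1z_1,\dots,X_mz_m).
$$

Each term on the right is the polynomial of a restriction of $h$, evaluated at $z$, so the first case applies. ∎

The next lemma is the core of the argument.

**Lemma 3 (Extrapolation).** *For every $h\in\mathcal H_w$ and every $S\subseteq[m]$,*

$$
\big|\mathbf E[h(R)K(S,R)]-\mathbf E[h(S\cup R)]\big|\le\epsilon .
$$

*Proof.* Let $\Phi(y)$ be the value of $F_h$ at the point with coordinates $y$ on $S$ and $\epsilon$ outside $S$. Then $\Phi(1)=\mathbf E[h(S\cup R)]$.

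For $y\in[0,1]$, the likelihood ratio of a Bernoulli$(y)$ bit to a Bernoulli$(\epsilon)$ bit at the value $b$ is $1+\frac{y-\epsilon}{1-\epsilon}(\frac b\epsilon-1)$. Multiplying these ratios over $S$ gives the polynomial identity

$$
\Phi(y)=\sum_jA_j\Big(\frac{y-\epsilon}{1-\epsilon}\Big)^j,\qquad
A_j=\mathbf E\Big[h(R)\sum_{\substack{J\subseteq S\\|J|=j}}\prod_{i\in J}\Big(\frac{\mathbf 1\{i\in R\}}\epsilon-1\Big)\Big].
$$

Write $\Psi(u)=\Phi(\tau(u))=\sum_k\Psi_ku^k$. This function is analytic in the open unit disc, and $\Psi(\rho z)=\sum_jA_jg(z)^j$. By definition, $\theta_j$ is the sum of the coefficients of $g^j$ in degrees at most $D$. Hence

$$
\sum_{k\le D}\Psi_k\rho^k=\sum_j\theta_jA_j=\mathbf E[h(R)K(S,R)].
$$

Since $\Psi(\rho)=\Phi(1)$, it remains to show that $\sum_{k>D}|\Psi_k|\rho^k\le\epsilon$.

**Case 1: $w\ge2$.** Let $\rho_1=1-\kappa/2$ and $\nu=1/(12w)$. For $|u|\le\rho_1$, we have $|1-u|\ge\kappa/2$ and $|\arg(1-u)|\le\pi/2$. Thus $|\tau(u)|\le2^\nu$ and $|\arg\tau(u)|\le\nu\pi/2$.

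We can therefore write $\tau(u)=pe^\zeta$, where $p=\min\{1,|\tau(u)|\}$ and

$$
|\zeta|\le\nu\sqrt{\ln^22+\pi^2/4}\le2\nu.
$$

Then $|e^\zeta-1|\le2\nu e^{2\nu}\le3\nu=\frac1{4w}$. Apply Lemma 2 with $(p_i,z_i)=(p,e^\zeta)$ on $S$ and $(p_i,z_i)=(\epsilon,1)$ outside $S$. This gives $|\Psi(u)|\le2$.

By Cauchy's estimate, $|\Psi_k|\le2\rho_1^{-k}$. Since $\rho/\rho_1\le1-\kappa/2$,

$$
\sum_{k>D}|\Psi_k|\rho^k\le\frac4\kappa e^{-\kappa D/2}\le\epsilon .
$$

**Case 2: $w=1$.** Here $\Phi(y)=1-b(1-y)^j$ for some $b\in[0,1]$ and integer $j\ge0$. The function $\tau$ is analytic on the closed unit disc, where $|1-\tau(u)|\le1$. So $|\Psi|\le2$ on that disc and $|\Psi_k|\le2$. The tail is at most $2e^{-\epsilon D}/\epsilon\le\epsilon$. ∎

*Proof of Theorem 1.* Validity follows from Lemma 1. For efficiency, define the Lagrangian loss

$$
\ell_t(\pi)=\mathbf E_R\big[c_t(\pi(\xi_t)\cup R)-\lambda_th_t(\pi(\xi_t)\cup R)\big].
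$$

Fix an interior step, and condition on the past and on $(\xi_t,h_t,c_t)$. The function $c_t$ is a convex combination of the rules $\mathbf 1\{i\in S\}$, which lie in $\mathcal H_w$. Lemma 3 therefore applies to both $c_t$ and $h_t$, and gives

$$
\big|\mathbf E\,\widehat\ell_t(\pi)-\ell_t(\pi)\big|\le(1+\lambda_t)\epsilon\le2\Lambda\epsilon\qquad\text{for all }\pi.\tag{3}
$$

Exploration has probability $\epsilon$ and changes the Lagrangian loss by at most $2\Lambda$. Hence

$$
\mathbf E\big[c_t(S_t)-\lambda_tY_t\big]\le\langle p_t,\ell_t\rangle+2\Lambda\epsilon.\tag{4}
$$

**Bounding the Regret.** Let $\mu^*$ attain $C^*$. All the estimates $\widehat\ell_t(\pi)$ lie in $[-B,B]$. The standard guarantee for exponential weights [2, Theorem 2.2] gives, on every sample path,

$$
\sum_{t\in\mathcal I}\langle p_t-\mu^*,\widehat\ell_t\rangle\le B\sqrt{2T\ln N}\le\Lambda\epsilon T,\tag{5}
$$

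where the last step uses $T\ge T_0$.

Adding $R$ increases the expected cost by at most $\epsilon$ and does not decrease success. The past determines $\lambda_t$, and the input at step $t$ is independent of the past. Therefore, on interior steps,

$$
\mathbf E\big[\langle\mu^*,\ell_t\rangle\mid\text{past}\big]\le C^*+\epsilon-\lambda_t\phi.\tag{6}
$$

Take expectations in (5), and apply (3) to both $p_t$ and $\mu^*$. Together with (4) and (6), this yields

$$
\mathbf E\sum_{t\in\mathcal I}\big[c_t(S_t)+\lambda_t(\phi-Y_t)\big]\le T\,(C^*+\epsilon+7\Lambda\epsilon).
$$

By (2), the average regret is at most $7\Lambda\epsilon+\frac32\epsilon\le9\Lambda\epsilon$. The stated bounds on $T_0$ follow from the bounds on $D$ and from $1+m/\epsilon\le m^{1+2\log_2(1/\epsilon)}$. ∎

### 2.5 Instantiations: Probing, Routing and Coverage

**Probing.** Let $G_t\ne\emptyset$ be the set of drivers who would accept request $t$, and let $h_t(S)=\mathbf 1\{S\cap G_t\ne\emptyset\}$. Then $w=1$. If $\Pi$ consists of pairs of a scoring function and a threshold, Theorem 1 learns the scoring function as well as its threshold.

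**Routing.** Let the options be the edges of a network. A set succeeds if it contains a working route of at most $w$ hops between the current endpoints, and we assume that the whole network contains one. Theorem 1 applies whatever the correlations among edge failures, and even when the endpoints are hidden.

**Coverage.** A coverage function is a non-negative combination of rules $\mathbf 1\{S\cap G\ne\emptyset\}$. For general monotone submodular functions, beating the ratio $3/4$ with budget $m/2$ takes exponentially many value queries [7]. Lemma 3 shows that coverage functions behave differently.

**Corollary 1.** *Fix $\alpha,\delta\in(0,1)$ and let $\alpha m\le k\le m$. Using polynomially many non-adaptive value queries to a coverage function $f$, one can output a $k$-set whose expected value is at least $1-\delta$ times the optimum over $k$-sets.*

*Proof.* Normalize so that $f([m])=1$. Average $f(R)K(S,R)$ over $O(M^2\epsilon^{-2}(m+\ln(1/\epsilon)))$ draws of $R$. By Lemma 3, Hoeffding's inequality and a union bound, with probability $1-\epsilon$ this estimates every $\mathbf Ef(S\cup R)$ within $2\epsilon$.

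Choose the $k$-set $S$ with the largest estimate. Draw a fresh $R$ and output a uniformly random $k$-subset of $S\cup R$. By submodularity, a random subset retains at least its proportional share of the value. So this last step loses at most $\mathbf E|R|/k\le\epsilon/\alpha$. The total loss is at most $5\epsilon+\epsilon/\alpha$, and the optimum is at least $\alpha$. Take $\epsilon=\delta\alpha^2/6$. ∎

## 3 Lower Bounds

In this section there are no contexts, and each option has the known cost $1/m$. If the agent saw $h_t$, exponential weights and Lemma 1 would give average regret $O(\Lambda\sqrt{m/T})$. The bounds below are therefore a consequence of the limited feedback.

We allow the feedback to be any possibly randomized function of $(S_t,h_t)$ with at most $k$ values. One bit corresponds to $k=2$. Naming a successful option corresponds to $k=m+1$.

### 3.1 The Planted Model

Let the options be $[n]\times\mathbb Z_q$, so that $m=nq$. Let $\nu$ be a distribution on $\mathbb Z_q^r$ that is *$d$-wise uniform*, meaning that any $d$ coordinates are independent and uniform.

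A *seed* is a pair $(v,b)$, where $v$ is a uniformly random $r$-tuple of distinct elements of $[n]$ and $b\in\mathbb Z_q^r$. We use two kinds of law for $b$:

- Under the null law $P_0$, the vector $b$ is uniform and independent of $v$.
- Under the planted law $P_\sigma$, for $\sigma\in\mathbb Z_q^n$, we have $b_j=\sigma(v_j)+e_j$, with $e\sim\nu$ independent of $v$.

At each step, the rule is generated from a fresh seed by a fixed, possibly randomized, map. The planted set $A_\sigma=\{(i,\sigma(i)):i\in[n]\}$ has cost $1/q$.

**Lemma 4.** *For every algorithm there is a $\sigma$ such that the laws of the $T$-step transcript under $P_0$ and $P_\sigma$ are within total variation distance $2\Gamma^{1/3}$, where $\Gamma=kT(r/n)^{d+1}$.*

*Proof.* Let $\psi$ be a $[0,1]$-valued function of the seed, and write $P\psi$ for its mean under $P$. With $\omega=e^{2\pi\mathrm i/q}$, expand $\psi(v,b)=\sum_\alpha\widehat\psi_v(\alpha)\omega^{\alpha\cdot b}$. Put $\widehat\nu(\alpha)=\mathbf E\,\omega^{\alpha\cdot e}$ and $\sigma(v)=(\sigma(v_j))_j$. Then

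$$
P_\sigma\psi-P_0\psi=\mathbf E_v\sum_{\alpha\ne0}\widehat\psi_v(\alpha)\,\widehat\nu(\alpha)\,\omega^{\alpha\cdot\sigma(v)} .
$$

View this as a function of $\sigma$. It has mean zero, and its Fourier coefficient at a nonzero $\chi\in\mathbb Z_q^n$ is

$$
\mathbf E_v\big[\mathbf 1\{\operatorname{supp}\chi\subseteq v\}\,\widehat\psi_v(\chi(v))\,\widehat\nu(\chi(v))\big].
$$

This vanishes if $|\operatorname{supp}\chi|\le d$. Otherwise the indicator has probability at most $(r/n)^{d+1}$. Apply Cauchy–Schwarz to each coefficient, using $|\widehat\nu|\le1$, and sum over $\chi$. By Parseval's identity, for uniform $\sigma$,

$$
\mathbf E_\sigma(P_\sigma\psi-P_0\psi)^2\le(r/n)^{d+1}\,\mathbf E_v\sum_\alpha|\widehat\psi_v(\alpha)|^2\le(r/n)^{d+1}P_0\psi.\tag{7}
$$

For a set $S$, let $\Delta_\sigma(S)$ be the chi-square divergence of the planted feedback law from the null one. Apply (7) to the conditional probability, given the seed, of each feedback value. This gives $\mathbf E_\sigma\Delta_\sigma(S)\le k(r/n)^{d+1}$. So for some $\sigma$, the sum $\sum_t\Delta_\sigma(S_t)$ has expectation at most $\Gamma$ under the null.

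We may assume $\Gamma\le1$, and we put $\gamma=\Gamma^{2/3}$. Let $Q$ be the transcript law in which the feedback at step $t$ is planted if $\sum_{s\le t}\Delta_\sigma(S_s)\le\gamma$, and null otherwise.

Each planted step contributes a likelihood ratio whose conditional second moment under the null is $1+\Delta_\sigma(S_t)$. The product of these factors is at most $e^\gamma$ on every path. So $dQ/dP_0$ has second moment at most $e^\gamma$, and $Q$ is within total variation $\frac12\sqrt{e^\gamma-1}\le\Gamma^{1/3}$ of the null.

Finally, $Q$ agrees with the planted law on the event $\sum_t\Delta_\sigma(S_t)\le\gamma$. By Markov's inequality, this event fails under the null with probability at most $\Gamma/\gamma=\Gamma^{1/3}$. Adding the two errors proves the lemma. ∎

### 3.2 Single-Option Witnesses

Write $L_\phi(r)=\ln r-\ln(2+\ln r)-2-\ln(1/\phi)$, so that $L_\phi(r)=(1-o(1))\ln r$.

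**Theorem 2.** *Let $w=1$ and $m=nq$ with $q\ge2$. Suppose that either $d\ge1$ and $r=(d+1)q$, or that $q$ is prime, $d=2$ and $r=q+1$. Assume*

$$
n\ge r^3\qquad\text{and}\qquad 8r^3kT\le(n/r)^{d+1}.
$$

*If an algorithm has expected success rate at least $\phi-1/r$ on every i.i.d. input, then on some i.i.d. input with $C^*\le1/q$, its expected cost per step is at least $L_\phi(r)/r$.*

*Proof.* We need a $d$-wise uniform law $\nu$ under which $e$ always has a zero coordinate.

In the first case, split the coordinates into $d+1$ blocks of size $q$. A uniform block has no zero with probability $p=(1-1/q)^q\le1/2$. Let $f_l=1$ if block $l$ has no zero, and $f_l=-p/(1-p)$ otherwise. Then $|f_l|\le1$ and $\mathbf Ef_l=0$. Give $\nu$ the density $1-\prod_lf_l$ with respect to the uniform law. Any $d$ coordinates miss some block, so they are uniform. The density vanishes on vectors with no zero.

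In the second case, let $e$ list the $q$ values $x+jy$ for $j\in\mathbb Z_q$, followed by $y$, where $x$ and $y$ are independent and uniform in $\mathbb Z_q$.

Let the rule be $\mathbf 1\{S\cap G\ne\emptyset\}$. With probability $\phi$, take $G=\{(v_j,b_j):j\in[r]\}$. Otherwise, let $G$ be one uniformly random option. Under $P_\sigma$, the set $A_\sigma$ always meets a set $G$ of the first kind, so $C^*\le1/q$.

Now consider the null. A set of cost $s$ avoids $r$ independent uniform options with probability $(1-s)^r$. These options have distinct first coordinates except with probability $r^2/n\le1/r$, and conditioned on this they form a null seed. So the set succeeds with probability at most

$$
\phi-\phi(1-s)^r+s+1/r .
$$

This is concave in $s$. By Jensen's inequality and the assumed success rate, the algorithm's expected cost per step $\bar s$ under the null satisfies

$$
\phi(1-\bar s)^r\le\bar s+2/r .
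$$

If $\bar s\le(\ln r)/r$, then $\bar s\le1/2$ and $r\bar s^2\le1$, so $(1-\bar s)^r\ge e^{-r\bar s-1}$. Substituting gives $r\bar s\ge L_\phi(r)+1$. This inequality also holds if $\bar s>(\ln r)/r$.

By Lemma 4, for some $\sigma$ the planted transcript is within total variation $1/r$ of the null one. The cost per step lies in $[0,1]$, so its expectation under $P_\sigma$ is at least $\bar s-1/r\ge L_\phi(r)/r$. ∎

### 3.3 Long Witnesses

The next theorem shows that Theorem 1 needs a bound on $w$.

**Theorem 3.** *Let $m=4n$ with $n\ge w$, and suppose $kT\le(\phi/32)^3(m/4w)^{w/6}$. If an algorithm has expected success rate at least $3\phi/4$ on every i.i.d. input with rules in $\mathcal H_w$, then its average regret is at least $\phi/16$ on one such input.*

*Proof.* Take $q=4$, $r=w$ and $d=\lfloor w/6\rfloor$. The functions on $\mathbb Z_4^w$ that depend on at most $d$ coordinates span a space of dimension

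$$
\sum_{j\le d}\binom wj3^j\le15^{d}\,(6/5)^w\le2^w .
$$

By Carathéodory's theorem for cones, there is a $d$-wise uniform law $\nu$ whose support $\mathcal C$ has at most $2^w$ points.

Given a seed, let the witnesses be the sets $\{(v_j,b_j-e'_j):j\in[w]\}$ for $e'\in\mathcal C$. Under $P_\sigma$, the set $A_\sigma$ contains the witness with $e'=e$. Mixing $A_\sigma$ with $\emptyset$ gives $C^*\le\phi/4$.

Under the null, fix a set $S$ of cost $s$, and let $s_i$ be the fraction of $\{i\}\times\mathbb Z_4$ that it contains. Each witness lies in $S$ with probability $\mathbf E_v\prod_js_{v_j}$, which is at most $s^w$ by Maclaurin's inequality. So $S$ succeeds with probability at most $\min\{1,(2s)^w\}\le2s$.

The algorithm therefore pays at least $3\phi/8$ per step under the null. Since $d+1>w/6$, Lemma 4 gives a $\sigma$ under which it pays at least $3\phi/8-\phi/16=\phi/4+\phi/16$. ∎

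### 3.4 Consequences

We first record how to apply Theorem 2 when $T\le m^a$, for $a\ge1$ and large $m$. Take $d=\lceil2a\rceil+2$, any $q\ge2$ with $r=(d+1)q\le m^{1/5}$, and $n=\lfloor m/q\rfloor$.

Then $n\ge m^{4/5}\ge r^3$ and $(n/r)^{d+1}\ge m^{a+9/5}$. So both conditions of Theorem 2 hold for every $k\le m+1$. We place the $m-nq$ leftover options in no witness. This multiplies both costs in the theorem by $nq/m\ge1/2$.

Let $\epsilon^*_w(m,T)$ be the infimum of the values $\epsilon$ for which some algorithm has validity error at most $\epsilon$, and average regret at most $\epsilon$ on all i.i.d. inputs.

**Corollary 2 (Threshold for learning).** *There is a constant $C$, depending only on $\phi$, such that for all $w\ge1$ and $a\ge1$:*

- *if $T\ge m^a$, then $\epsilon^*_w(m,T)\le Ca^{-1/(Cw)}$;*
- *if $T\le m^a$ and $m\ge e^{Ca}$, then $\epsilon^*_w(m,T)\ge e^{-Ca}$.*

*In particular, for fixed $w$ and $m\to\infty$, we have $\epsilon^*_w(m,T)\to0$ if and only if $\log T/\log m\to\infty$.*

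*Proof.* For the upper bound, use Theorem 1 with $\epsilon=a^{-1/(C'w)}$ for a large constant $C'$. The validity error is at most $3\Lambda\epsilon$, since $T_0\ge\epsilon^{-2}$. If this $\epsilon$ exceeds $1/2$, the claim is trivial.

For the lower bound, choose $q=e^{\Theta(a)}$ so that $L_\phi(r)\ge2(d+1)$. By Theorem 2, either the validity error exceeds $1/r$, or the regret on some input is at least $\frac12(\frac2q-\frac1q)\ge1/r$. Finally, $r=e^{O(a)}$. ∎

**Corollary 3 (Optimal cost ratio).** *Let $w=1$, let all costs be $1/m$, and let $T=\lceil m^a\rceil$ with $a$ fixed and $m\to\infty$.*

1. *Suppose $a>4$ and fix $c\in(0,1/5]$. Among algorithms with validity error at most $m^{-c}$, the best worst-case ratio of expected cost per step to $C^*$ is $\Theta(\log m)$.*
2. *Suppose $2<a<3$, and fix a prime $q$. Among algorithms with vanishing validity error, the best worst-case cost per step over inputs with $C^*\le1/q$ is $(\ln q\pm O(\ln\ln q))/q$ for large $q$, up to a term that vanishes with $m$.*

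*Proof.* Both upper bounds follow from Theorem 4 in Appendix A. For the first, note that $C^*\ge\phi/m$ and that the additive term is $o(1/m)$. For the second, the additive term is $o(1)$ and $x\mapsto x\ln(e\Lambda/x)$ is increasing on $(0,1]$.

For the first lower bound, take $q=\lfloor m^c/(d+1)\rfloor$ above. The ratio is at least $L_\phi(r)/(d+1)=\Omega(\log m)$. For the second, use Theorem 2 with $d=2$ and $r=q+1$. Its conditions hold for large $m$ because $T=o(m^3)$, and $nq/m\to1$. ∎

## 4 Conclusion

With short witnesses, one success bit per step is enough to compete with every subset to any fixed accuracy at a polynomial horizon. Three questions remain.

First, we have not determined the exponent. It lies between $\Omega(\max\{w,\log(1/\epsilon)\})$ and $(1/\epsilon)^{O(w)}$, and for $w=1$ between $\Omega(\log(1/\epsilon))$ and $\widetilde O(1/\epsilon)$. Second, Theorem 1 is a statistical guarantee: its algorithm keeps a weight for every policy, and we give a polynomial-time algorithm only for $w=1$ and with a logarithmic factor. Third, the rules in Theorem 3 are not connectivity rules, so routing without a hop limit is still open.

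## Appendix A. Single-Option Witnesses: A Lightweight Algorithm

**Setting.** Let $w=1$, so that $h_t(S)=\mathbf 1\{S\cap G_t\ne\emptyset\}$. There are no contexts, the costs $c_i>0$ are fixed and known, and $T\ge3$. The algorithm combines the concave-relaxation approach of [5, 15] with unnormalized exponentiated gradient [12].

### A.1 The Algorithm

Use Steps 1 and 4 of Section 2.2 with $\eta=1/\sqrt T$. Let $L=\ln T$ and $\beta=L/(\Lambda\sqrt T)$. Maintain intensities $x\in(0,L]^m$, all initially $1$.

On an interior step, include each option $i$ independently with probability $p_i=1-e^{-x_i}$. Then set

$$
\zeta_i=1-\frac{\mathbf 1\{i\in S_t\}}{p_i},\qquad \widehat g_i=c_i-\lambda_t(1-Y_t)\zeta_i,\qquad x_i\leftarrow\min\{L,\;x_ie^{-\beta\widehat g_i}\}.
$$

Each step takes $O(m)$ arithmetic operations. By Lemma 1, the number of successes in every window is within $\Lambda\sqrt T+2$ of its target.

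### A.2 Efficiency

**Theorem 4.** *On every i.i.d. input, the expected cost per step is at most*

$$
C^*\ln\frac{e\Lambda}{C^*}+\frac{7\Lambda m\ln^2T}{\sqrt T}.
$$

*Proof.* Write $x(G)=\sum_{i\in G}x_i$, and define the convex function

$$
\ell_t(x)=c\cdot x+\lambda_t\big(\phi-1+e^{-x(G_t)}\big).
$$

Fix an interior step with intensities $x_t$, and condition on the past and on $G_t$. Since $p_i\le x_{t,i}$, the expectation of $c(S_t)+\lambda_t(\phi-Y_t)$ is at most $\ell_t(x_t)$.

If $i\notin G_t$, then $\zeta_i$ has mean zero and is independent of $Y_t$. If $i\in G_t$, then $\zeta_i=1$ whenever $Y_t=0$. Hence $\mathbf E\,\widehat g=\nabla\ell_t(x_t)$. Also $\mathbf E\zeta_i^2=1/(e^{x_{t,i}}-1)\le1/x_{t,i}$, which gives

$$
\mathbf E\sum_ix_{t,i}\,\widehat g_i^{\,2}\le2L+2\Lambda^2m .
$$

Fix $x^*\in[0,L]^m$, and consider the potential

$$
V(x)=\sum_i\big[x_i^*\ln(x_i^*/x_i)-x_i^*+x_i\big].
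$$

It is non-negative, and initially at most $mL^2$. Clipping at $L$ does not increase it. We have $\beta\widehat g_i\ge-\beta\Lambda\ge-1$, and $e^{-z}\le1-z+z^2$ for $z\ge-1$. So one update increases $V$ by at most

$$
\beta\,\widehat g\cdot(x^*-x_t)+\beta^2\sum_ix_{t,i}\,\widehat g_i^{\,2}.
$$

Summing over interior steps and using convexity,

$$
\mathbf E\sum_{t\in\mathcal I}\big[\ell_t(x_t)-\ell_t(x^*)\big]\le\frac{mL^2}\beta+2\beta T(L+\Lambda^2m)\le5\Lambda mL^2\sqrt T.\tag{8}
$$

It remains to choose $x^*$. Let $y_i$ be the probability that the optimal random set contains $i$, and let $f(G)$ be the probability that it meets $G$. Then $c\cdot y=C^*$, $\mathbf Ef(G)\ge\phi$ and $y(G)\ge f(G)$.

Take $x^*=sy$ with $s=\min\{L,\ln(\Lambda/C^*)\}$. By concavity, $1-e^{-sy(G)}\ge(1-e^{-s})f(G)$. Therefore, on interior steps,

$$
\mathbf E[\ell_t(x^*)\mid\text{past}]\le sC^*+\Lambda e^{-s}\le C^*\ln\frac{e\Lambda}{C^*}+\frac\Lambda T .
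$$

Combining this with (8) and (2), and dividing by $T$, completes the proof. ∎
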